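# Scaling Limits of Constant Stepsize Stochastic Approximation: A Solution for Monotone Operators and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation (SA) algorithm with constant stepsize $\alpha$ keeps fluctuating around the root it is meant to find. At a linearly stable root, the stationary fluctuations have order $\sqrt\alpha$ and are asymptotically Gaussian. Chen, Mou and Maguluri posed the problem of finding the scaling function and the limit law for other operators. We give two answers. First, we solve the problem for every real analytic monotone operator with a stable root, in any dimension and without strong monotonicity or gradient structure. The space splits into explicit subspaces on which the fluctuations have orders $\alpha^{1/2},\alpha^{1/4},\alpha^{1/6},\dots$, and we identify their joint limit law. Second, if monotonicity is required only with respect to the root, the problem is undecidable. This holds for rational vector fields of fixed dimension and bounded degree that have $|x|^2$ as a strict Lyapunov function. When the degree may vary, the scaling exponents that occur below a fixed threshold are exactly the limit-computable real numbers. Some of these vector fields have no scaling function at all.

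## 1. Introduction

Stochastic gradient descent (SGD), gradient descent-ascent and many reinforcement learning methods solve an equation $F(x)=0$ by the recursion
$$X_{k+1}=X_k+\alpha\big(F(X_k)+w(X_k,\omega_k)\big),\tag{1}$$
where the $\omega_k$ are i.i.d. and $w$ is centered. We place the root at $0\in\mathbb R^d$. We write $X^{(\alpha)}$ for a random vector whose law is stationary for (1). This law need not be unique, and all our statements hold for every choice of it.

**Definition 1.1.** A positive function $g$ is a *scaling function* if $X^{(\alpha)}/g(\alpha)$ converges weakly, as $\alpha\to0$, to a law with no atom at $0$. Its *exponent* is $\lim\log g(\alpha)/\log\alpha$, when this limit exists.

Chen, Mou and Maguluri (2021) obtained $g(\alpha)=\sqrt\alpha$ and a Gaussian limit for strongly convex SGD, for linear SA with a Hurwitz matrix, and for contractive SA. In each case $-F$ is strongly monotone for some inner product. They observed other scalings numerically, and proposed a rule for general $F$: choose $g$ so that $g(\alpha)F(g(\alpha)y)/\alpha$ has a nontrivial limit. We find the correct rule for monotone operators and show that no algorithmic rule works in general.

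### 1.1. Main Contributions

*Solving the Problem for Monotone Operators.* Suppose that $F$ is analytic and satisfies $\langle x-y,F(x)-F(y)\rangle\le0$ near the root. This covers convex minimization, convex-concave games and fixed points of Euclidean nonexpansive maps. Let $J$ be the Jacobian at $0$, and put
$$D(x)=-\langle x,F(x)\rangle,\qquad W_m=\{v:\ D(se^{tJ}v)=O(s^{2m})\text{ as }s\to0,\text{ for each }t\in\mathbb R\}.\tag{2}$$
Theorem 2.1 shows that $g(\alpha)=\alpha^{1/(2m_*)}$, where $m_*$ is the largest $m$ with $W_m\ne\{0\}$. It also gives the joint limit law at all the finer scales. The noise needs only two moments. The proof rests on a normal form that monotonicity forces on the Taylor series of $F$.

*Undecidability for General Operators.* Suppose now that we know only $\langle x,F(x)\rangle<0$ for $x\ne0$. This is the usual Lyapunov condition for SA. Theorem 3.1 shows that no algorithm determines $g$, even under the promise that it is one of two given powers of $\alpha$. The theorem also characterizes the small exponents that can occur.

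### 1.2. An Illustrative Example

Gradient descent-ascent for $\min_{x_1}\max_{x_2}(x_1x_2+x_1^4/4)$ has $F(x)=(-x_2-x_1^3,\,x_1)$. Interpolate this field to $-x$ outside a large ball. Since $J\neq0$, the rule quoted above predicts the scale $\sqrt\alpha$.

However, $e^{tJ}$ is a rotation and does not pull the iterates inward. We have $D(x)=x_1^4$, which vanishes on the second axis, but the rotation carries that axis into damped directions. Hence $W_2=\mathbb R^2$ and $W_3=\{0\}$. Averaging $(-x_1^3,0)$ over rotations gives $-\frac38|x|^2x$. If $\Sigma$ is the noise covariance, Theorem 2.1 shows that $X^{(\alpha)}/\alpha^{1/4}$ converges to the law with density proportional to $\exp(-3|y|^4/(8\operatorname{tr}\Sigma))$.

### 1.3. Related Literature

Gaussian limits for constant stepsizes go back to Kushner and Huang (1981) and Pflug (1986). Dieuleveut, Durmus and Bach (2020) developed the Markov chain viewpoint. Vlatakis-Gkaragkounis et al. (2024) applied it to variational inequalities under a relaxed form of strong monotonicity. Convergence rates at the scale $\sqrt\alpha$ were obtained by Wang et al. (2026), Seo (2026), and Zhang and Xie (2026).

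Beyond that scale, the closest results concern SGD at flat minima. Wang et al. (2026) give a one-dimensional Gibbs approximation conditional on two conjectures. Zhang, Mao and Mukherjee (2026) prove flat-minimum limits unconditionally, in several dimensions and with Markovian noise. We do not treat Markovian noise or rates. On the other hand, we allow non-gradient operators, and we derive the local form of the drift instead of assuming it.

Our normal form is an analogue for monotone maps of the lemma of Schulz (1991) on convex functions of finite type. To identify the limit, we combine the test function method of Chen, Mou and Maguluri (2021) with averaging in the sense of Khasminskii (1968).

Section 3 uses the counter machines of Minsky (1967) and the two-phase clock of Branicky (1995). Graça, Campagnolo and Buescu (2008) simulated Turing machines by polynomial differential equations. Here the simulation must fit in arbitrarily small neighborhoods of a stable root, restart from any state, and determine a stationary law. Gamarnik (2002) proved that stability is undecidable for constrained random walks; our systems are all stable. Characterizing an invariant by its computability follows the example of Hochman and Meyerovitch (2010).

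Section 2 treats monotone operators, Section 3 treats the general case, and Section 4 concludes. The letters $c,C$ denote positive constants independent of $\alpha$.

## 2. The Asymptotic Stationary Distribution for Monotone Operators

Any inner product on $\mathbb R^d$ may be used, and we work in orthonormal coordinates for it. The first two assumptions hold throughout the paper.

**Assumption 2.1.** The map $x\mapsto w(x,\cdot)$ is continuous into $L^2$, with $\mathbb Ew(x,\omega)=0$ and $\mathbb E|w(x,\omega)|^2\le C(1+|x|^2)$. The covariance $\Sigma$ of $w(0,\omega)$ is positive definite.

**Assumption 2.2.** The map $F$ is globally Lipschitz and $F(0)=0$. We have $D\ge0$ everywhere and $D(x)\ge c|x|^2$ outside a ball. Every solution of $\dot x=F(x)$ tends to $0$.

The third assumption is used only in this section.

**Assumption 2.3.** On some ball around $0$, the map $F$ is real analytic and $\langle x-y,F(x)-F(y)\rangle\le0$.

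### 2.1. The Scales and the Limit Law

Put $E_m=W_m\cap W_{m+1}^\perp$, with $W_m$ as in (2).

**Proposition 2.1.** *Under Assumptions 2.2 and 2.3, the following hold.*

1. *The $W_m$ are subspaces, and $W_m=\{0\}$ for large $m$. Thus $\mathbb R^d=E_1\oplus\dots\oplus E_{m_*}$. Each $E_m$ is $J$-invariant. The matrix $J$ is Hurwitz on $E_1$ and skew-symmetric on $W_2$.*
2. *Write $x_m$ for the component of $x$ in $E_m$. Let $\|x\|_*=\sum_m|x_m|^{2m}$, and let $\Lambda_\beta$ multiply $E_m$ by $\beta^{1/(2m)}$. There is a polynomial map $N$, without constant or linear terms, such that $N_m(\Lambda_\beta x)=\beta^{1-1/(2m)}N_m(x)$ and*
$$F_m(x)=Jx_m+N_m(x)+o\big(\|x\|_*^{1-1/(2m)}\big)\qquad(x\to0).\tag{3}$$

Write $y=(y_1,y_c)\in E_1\oplus W_2$. By the homogeneity in part 2, $N_1$ depends only on $y_c$, and every other $N_m$ is affine in $y_1$. Let $\Sigma_m$ be the diagonal block of $\Sigma$ on $E_m$. Let $\mathbb T$ be the closure of the group $\{e^{tJ}|_{W_2}\}$, with Haar probability measure $dO$. For $m\ge2$, define
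$$P(y_c)=\int_0^\infty e^{tJ}N_1(e^{-tJ}y_c)\,dt,$$
$$M_m(y_c)=\int_{\mathbb T}O^{-1}N_m\big(P(Oy_c),Oy_c\big)\,dO,\qquad\bar\Sigma_m=\int_{\mathbb T}O^{-1}\Sigma_mO\,dO.$$
Both $P$ and $M$ are polynomial maps.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, the following hold.*

1. *As $\alpha\to0$, we have $\Lambda_\alpha^{-1}X^{(\alpha)}\Rightarrow Y$, where $Y$ has a positive density on $\mathbb R^d$. In particular, $\alpha^{1/(2m_*)}$ is a scaling function.*
2. *The limit is $Y=(\xi+P(Y_c),Y_c)$. Here $\xi$ is centered Gaussian and independent of $Y_c$, and its covariance solves $JS+SJ^\top+\Sigma_1=0$ on $E_1$. The law of $Y_c$ is the unique law with $\mathbb E\|Y_c\|_*<\infty$ such that*
$$\mathbb E\Big[\langle M_m(Y_c),\nabla_m\varphi(Y_{\ge m})\rangle+\tfrac12\operatorname{tr}\big(\bar\Sigma_m\nabla_m^2\varphi(Y_{\ge m})\big)\Big]=0\tag{4}$$
*for all $m\ge2$ and all $\varphi\in C_c^\infty(W_m)$.*
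3. *An algorithm computes $m_*$ when the components of $F$ near $0$ are ratios of integer polynomials.*

*Remark.* The limit depends on the noise only through $\Sigma$. Lemma 2.6 constructs it one conditional law at a time. Analyticity is used only to show that some $W_m$ is trivial, so the theorem holds for every $C^\infty$ operator with that property.

### 2.2. Proof of Proposition 2.1 and Theorem 2.1

We begin with two estimates that do not use monotonicity. We then prove the normal form and deduce tightness of $\Lambda_\alpha^{-1}X^{(\alpha)}$. Finally, we derive one equation for each scale and show that these equations have only one solution.

#### 2.2.1. Two General Estimates

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, stationary laws exist for small $\alpha$, and $X=X^{(\alpha)}$ has the following properties.*

1. *$\mathbb ED(X)\le C\alpha$, and $\mathbb E[|X|^2;|X|\ge\delta]\le C_\delta\alpha$ for each $\delta>0$.*
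2. *If $\|\nabla^j\varphi_\alpha\|_\infty\le C\ell_\alpha^{-j}$ for $0\le j\le3$ and $\alpha/\ell_\alpha\to0$, then*
$$\frac{\ell_\alpha^2}{\alpha}\,\mathbb E\Big[\langle F(X),\nabla\varphi_\alpha(X)\rangle+\frac\alpha2\operatorname{tr}\big(\Sigma\nabla^2\varphi_\alpha(X)\big)\Big]\to0.$$

*Proof.* We have
$$\mathbb E_x|X_1|^2=|x|^2-2\alpha D(x)+\alpha^2\mathbb E|F(x)+w(x,\omega)|^2\le(1-c\alpha)|x|^2+C\alpha.$$
The chain is Feller, so stationary laws exist and have uniformly bounded second moments. Integrating the equality gives $\mathbb ED(X)\le C\alpha$.

This proves the second bound in part 1 outside a large ball $B$. Solutions of the ODE starting in $B\cap\{|x|\ge\delta\}$ reach $\{|x|\le\delta/2\}$ by a common time $T$, so $\int_0^TD\,dt\ge3\delta^2/8$ along them. By Doob's and Gronwall's inequalities, the chain follows these solutions with probability tending to one. Thus $\mathbb E_x[\alpha\sum_{k<T/\alpha}D(X_k)]\ge c_\delta$ on this set. Integration against the stationary law completes part 1.

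For part 2, put $\Delta=F(X)+w(X,\omega)$. By part 1, $\Delta-w(0,\omega)\to0$ in $L^2$. Expand $\mathbb E[\varphi_\alpha(X+\alpha\Delta)-\varphi_\alpha(X)]=0$ to second order and multiply by $\ell_\alpha^2/\alpha^2$. The remainder is at most $C\,\mathbb E[|\Delta|^2\min(1,\alpha|\Delta|/\ell_\alpha)]$, which tends to zero. In the quadratic term we may replace $\Delta$ by $w(0,\omega)$. ∎

#### 2.2.2. The Normal Form

The next lemma shows that $2k$ values of the dissipation control a monotone map on $\mathbb R^k$ up to a skew-symmetric linear term.

**Lemma 2.2.** *Let $-G$ be monotone on the closed unit ball of $\mathbb R^k$, with $G(0)=0$. Put $D_G(y)=-\langle y,G(y)\rangle$, and suppose that $D_G(\pm e_i)\le1$ for all $i$. Then there is a skew-symmetric matrix $K$ with $|G(y)-Ky|\le C$ for $|y|\le c$. The constants depend only on $k$.*

*Proof.* Monotonicity says that
$$\langle z,G(y)\rangle+\langle y,G(z)\rangle\ge-D_G(y)-D_G(z).\tag{5}$$
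Fix $i,j$ and take $y=\pm e_i$, $z=\pm e_j$. The four left sides are each at least $-2$, and they sum to zero. Hence each has absolute value at most $6$. It follows that $G(\pm e_i)=\pm Ke_i+O(1)$, where $K$ is the skew-symmetric part of the matrix with columns $G(e_i)$.

Now apply (5) with $z=\pm e_i$ and any $|y|\le1$. This gives $|G(y)-Ky|\le C(1+D_G(y))$. Therefore
$$D_G(y)=-\langle y,G(y)-Ky\rangle\le C|y|(1+D_G(y)),$$
and so $D_G(y)\le1$ for $|y|\le1/(2C)$. ∎

Let $L$ be the matrix whose columns are small vectors $v_1,\dots,v_k$. Applying the lemma to $G(y)=\beta^{-1}L^\top F(Ly)$ gives
$$D(\pm v_i)\le\beta\ \text{ for all }i\quad\Longrightarrow\quad D\Big(\sum_iy_iv_i\Big)\le C\beta\ \text{ for }|y|\le c.\tag{6}$$

*Proof of Proposition 2.1.* By (6), each $W_m$ is a subspace. It is $J$-invariant by definition. Since $D\ge0$, its order of vanishing along a line is even or infinite. In particular, $W_2$ consists of the $v$ for which $|e^{tJ}v|$ is constant.

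We have $J+J^\top\preceq0$. So an eigenvector of $J$ with purely imaginary eigenvalue lies in the kernel of $J+J^\top$. The real subspace spanned by these eigenvectors is therefore invariant under both $J$ and $J^\top$. The matrix $J$ is skew-symmetric on this subspace and Hurwitz on its orthogonal complement. Hence the subspace is $W_2$, and all the $E_m$ are invariant.

Suppose that $D(x)=0$ at a point near $0$. Take $z=sv$ in (5) and let $s\to0$ from both sides. We obtain $F(x)=-J^\top x$. By analyticity, $D$ vanishes near $0$ on $\bigcap_mW_m$, so $F(x)=Jx$ there. A small nonzero point of this intersection would start a solution of constant norm, contrary to Assumption 2.2. This proves part 1.

For part 2, use an orthonormal basis adapted to the $E_m$, and give each coordinate in $E_m$ the weight $1/(2m)$. Put
$$G_\beta(y)=\beta^{-1}\Lambda_\beta F(\Lambda_\beta y).$$
The values $D_{G_\beta}(\pm e_i)$ are bounded as $\beta\to0$. By Lemma 2.2, $G_\beta$ is a linear map plus $O(1)$ on a fixed ball.

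Expand $F$ to degree $2m_*$. The remainder contributes $o(1)$ to $G_\beta$, so the coefficients of the nonlinear monomials in $G_\beta$ are bounded. A monomial of total weight $a$ in $F_m$ appears in $G_\beta$ multiplied by $\beta^{a+1/(2m)-1}$. Thus every nonlinear monomial in $F_m$ has weight at least $1-1/(2m)$. Let $N_m$ be the sum of those of exactly this weight. Since a monomial of weight $a$ is $O(\|x\|_*^a)$, we obtain (3). ∎

#### 2.2.3. Tightness

After subtraction of a skew-symmetric linear map, $G_\beta$ converges locally uniformly to $G_0(y)=Jy_1+N(y)$. Hence $-G_0$ is monotone, and $\beta^{-1}D(\Lambda_\beta y)$ converges to $D_0(y):=-\langle y,G_0(y)\rangle$. By (3), in the variable $y=\Lambda_\beta^{-1}x$ the vector field $F$ converges locally uniformly to that of
$$\dot y_1=Jy_1+N_1(y_c),\qquad\dot y_c=Jy_c.\tag{7}$$

**Lemma 2.3.** *Every nonzero solution of (7) satisfies $\int_0^1D_0(y(t))\,dt>0$.*

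*Proof.* Let $Z$ be the zero set of $D_0$. If $y\in Z$, monotonicity gives $D_0(sy)=0$ for $s\in[0,1]$, and hence for all $s$ because $D_0$ is a polynomial. Now (6), applied to $G_0$ with $\beta\to0$, shows that $Z$ is a subspace. It is invariant under every $\Lambda_\beta$, so it contains the components $y_m$ of each of its points.

Suppose the integral vanishes. By analyticity in $t$, we have $y(t)\in Z$ for all $t$. For $m\ge2$ this gives $D_0(e^{tJ}y_m(0))=0$. This quantity is the coefficient of $s^{2m}$ in $D(se^{tJ}y_m(0))$, so $y_m(0)\in W_{m+1}\cap E_m=\{0\}$. Thus $y_c=0$, and $y_1$ is a solution of $\dot y_1=Jy_1$ with constant norm. Since $J$ is Hurwitz on $E_1$, we get $y_1=0$. ∎

**Lemma 2.4.** *There is $\beta_0>0$ such that $\mathbb E[\|X^{(\alpha)}\|_*;\ \|X^{(\alpha)}\|_*\le\beta_0]\le C\alpha$.*

*Proof.* Start the chain at a point $x$ with $\beta=\|x\|_*\in[C_0\alpha,\beta_0]$, and consider $\Lambda_\beta^{-1}X_k$ for $k\le1/\alpha$. Until this process leaves a fixed large ball, its martingale part has second moment at most $C\alpha/\beta\le C/C_0$.

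Take $C_0$ large and $\beta_0$ small. By Doob's and Gronwall's inequalities, with probability at least $1/2$ the process stays as close as we wish to the solution of (7). Lemma 2.3 and compactness of $\{\|y\|_*=1\}$ then give
$$\mathbb E_x\Big[\alpha\sum_{k<1/\alpha}D(X_k)\Big]\ge c\|x\|_*.$$
Integrate against the stationary law, and use $D\geq0$ and Lemma 2.1. ∎

Lemmas 2.1 and 2.4 show that $Y^{(\alpha)}=\Lambda_\alpha^{-1}X^{(\alpha)}$ is tight, and that each subsequential limit $Y$ has $\mathbb E\|Y\|_*<\infty$.

#### 2.2.4. Identification of the Limit

**Lemma 2.5.** *Every subsequential limit has the form $(\xi+P(Y_c),Y_c)$ described in Theorem 2.1, and satisfies (4).*

*Proof.* Apply Lemma 2.1(2) to $\varphi\circ\Lambda_\alpha^{-1}$, with $\varphi\in C_c^\infty(\mathbb R^d)$ and $\ell_\alpha=\sqrt\alpha$. By (3),
$$\mathbb E\big[\langle JY+N_1(Y_c),\nabla\varphi(Y)\rangle+\tfrac12\operatorname{tr}(\Sigma_1\nabla_1^2\varphi(Y))\big]=0.$$
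The curve $(P(e^{tJ}y_c),e^{tJ}y_c)$ solves (7). So the change of variable $\xi=Y_1-P(Y_c)$ removes $N_1$ from this equation. The drift is then linear, and a cutoff argument lets us use exponentials as test functions. The joint characteristic function $\psi(u,v)$ of $(\xi,Y_c)$ satisfies
$$\langle J^\top u,\nabla_u\psi\rangle+\langle J^\top v,\nabla_v\psi\rangle=\tfrac12\langle u,\Sigma_1u\rangle\psi.$$
Integration along characteristics gives
$$\psi(u,v)=\exp\Big(-\frac12\int_0^t\big|\Sigma_1^{1/2}e^{sJ^\top}u\big|^2ds\Big)\,\psi\big(e^{tJ^\top}u,e^{tJ^\top}v\big).$$
Taking $u=0$ shows that the law of $Y_c$ is $\mathbb T$-invariant. Letting $t\to\infty$ and using uniform continuity gives $\psi(u,v)=e^{-\langle u,Su\rangle/2}\psi(0,v)$.

Next fix $m\ge2$ and a $\mathbb T$-invariant $\varphi\in C_c^\infty(W_m)$. Apply Lemma 2.1(2) to $\varphi_\alpha(x)=\varphi((\Lambda_\alpha^{-1}x)_{\ge m})$, with $\ell_\alpha=\alpha^{1/(2m)}$. Invariance gives $\langle Jx,\nabla\varphi_\alpha\rangle=0$. By Lemma 2.1(1), the event $\|X\|_*>\beta_0$ contributes $O(\ell_\alpha)$.

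On the complementary event, the drift term from $E_n$, for $n\ge m$, is bounded by
$$C\alpha^{1/m-1/n}\,\|Y^{(\alpha)}\|_*^{1-1/(2n)}.$$
These terms are uniformly integrable by Lemma 2.4, and only $n=m$ survives in the limit. We obtain
$$\mathbb E\big[\langle N_m(Y),\nabla_m\varphi\rangle+\tfrac12\operatorname{tr}(\Sigma_m\nabla_m^2\varphi)\big]=0.$$
Since $N_m$ is affine in $y_1$, we may replace $Y_1$ by $P(Y_c)$. For an arbitrary $\varphi$, apply the resulting identity to its $\mathbb T$-average. The invariance of the law of $Y_c$ turns that identity into (4). ∎

For uniqueness we use a standard result (Bogachev et al., 2015, Chapters 1, 2 and 4). Let $\Gamma$ be positive definite, and let $b$ be a locally bounded Borel vector field with $\langle y,b(y)\rangle\le C-c|y|^2$. Then exactly one probability measure $\nu$ satisfies
$$\int\big(\langle b,\nabla\varphi\rangle+\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi)\big)\,d\nu=0\quad\text{for all }\varphi\in C_c^\infty.\tag{8}$$
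It has a positive density and moments of all orders.

**Lemma 2.6.** *At most one law with $\mathbb E\|Y_c\|_*<\infty$ satisfies (4), and it has a positive density.*

*Proof.* Along the solution $(P(e^{tJ}y),e^{tJ}y)$ of (7), the derivative of $|y_1|^2$ has time average zero. Hence, for $y\in W_2$,
$$-\langle y,M(y)\rangle=\int_{\mathbb T}D_0\big(P(Oy),Oy\big)\,dO\ge c\|y\|_*.\tag{9}$$
The inequality follows from Lemma 2.3 and homogeneity. Young's inequality also gives, for every $\delta>0$,
$$|\langle y_n,M_n(y)\rangle|\le\delta\|y\|_*+C_\delta|y_n|^{2n}.\tag{10}$$

We construct by induction Borel kernels $K_m(dy_2\cdots dy_{m-1}\mid y_{\ge m})$ with three properties:

- $\int\|y\|_*\,dK_m$ is finite for every $y_{\ge m}$.
- $\sum_{2\le n<m}\int\langle y_n,M_n\rangle\,dK_m$ does not depend on $y_{\ge m}$.
- $K_m$ is a conditional law of every solution of (4).

For $m=2$ there is nothing to construct. Given $K_m$, put $b_m(y_{\ge m})=\int M_m\,dK_m$. Integrate (9) against $K_m$. Using (10) first for $n\ge m$, and then only for $n>m$, we obtain
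$$\int\|y\|_*\,dK_m\le C(1+\|y_{\ge m}\|_*),\qquad\langle y_m,b_m\rangle\le-c|y_m|^{2m}+C(1+\|y_{>m}\|_*).$$
In particular, $b_m$ has polynomial growth.

For each $y_{>m}$, let $\nu(dy_m\mid y_{>m})$ be the unique solution of (8) with drift $b_m(\cdot,y_{>m})$ and covariance $\bar\Sigma_m$. It is characterized by countably many Borel equations, so it depends measurably on $y_{>m}$. Define $K_{m+1}$ by drawing $y_m$ from $\nu$ and then the lower components from $K_m$.

The first property follows from the moment bound. The second follows by testing (8) with $|y_m|^2$, which gives $\int\langle y_m,b_m\rangle\,d\nu=-\frac12\operatorname{tr}\bar\Sigma_m$. For the third, test (4) with products $\varphi_1(y_m)\varphi_2(y_{>m})$ from a countable dense family. Almost every conditional law of $Y_m$ given $Y_{>m}$ then solves (8), and so equals $\nu$.

The final kernel $K_{m_*+1}$ is the law of $Y_c$. It is built from positive conditional densities. ∎

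Tightness and Lemmas 2.5 and 2.6 prove parts 1 and 2 of Theorem 2.1.

For part 3, let $D^{[j]}$ be the degree $j$ term in the Taylor series of $D$. Then $v\in W_m$ exactly when $(Jx\cdot\nabla)^iD^{[j]}$ vanishes at $v$ for all $j<2m$ and all $i\ge0$. By the Cayley–Hamilton theorem, it suffices to take $i$ below the dimension of the space of forms of degree $j$. The algorithm of Tarski (1951) decides whether these equations have a nonzero real solution. Increase $m$ until they have none. ∎

## 3. The Scaling Function for General SA Algorithms

We now drop Assumption 2.3. Call $F$ *admissible* if it satisfies Assumption 2.2, if $D(x)>0$ for all $x\ne0$, and if its components are ratios of integer polynomials whose denominators have no real zeros. A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable.

**Theorem 3.1.** *There are integers $d$ and $m$ for which the following hold. The operators constructed in each part work for every noise satisfying Assumption 2.1.*

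1. *An algorithm assigns to each Turing machine an admissible $F$ on $\mathbb R^d$, of bounded degree, whose scaling function is $\alpha^{1/(2m+2)}$ if the machine halts and $\alpha^{1/(2m)}$ if it does not. Hence no algorithm determines the scaling function.*
2. *Every limit-computable $a\in(0,\frac1{2m}]$ is the exponent of a scaling function of some admissible $F$ on $\mathbb R^d$. Conversely, for additive noise uniform on $\{-1,1\}^d$, every exponent of an admissible $F$ in this interval is limit-computable.*
3. *Some admissible $F$ on $\mathbb R^d$ has no scaling function.*

The idea is as follows. On the sphere $|X|^2=\varepsilon$, a tangential flow repeatedly resets a computer and runs it for about $1/\varepsilon$ steps. The output sets the strength of a much weaker inward drift. The noise is too small to disturb the computation, but it competes with the inward drift, and this competition fixes the scale.

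### 3.1. Construction of the Operators

#### 3.1.1. A Counter Machine

A counter machine updates a vector of integers by $c_{k+1}=c_k+\Delta(\tau(c_k))$. Here $\tau(c)$ lists the $\{0,1\}$-valued outcomes of finitely many tests, each asking whether a coordinate equals a fixed integer. The instruction pointer is one of the coordinates. There is a universal counter machine, which runs the program whose index $e$ is placed in one counter (Minsky, 1967).

We regard each program as listing rationals in $[2,3]$, and ignore any other output. We fix one machine that works in rounds $n=1,2,\dots$, starting with $\lambda(1)=1$. In round $n$ it does three things.

1. It performs one step of the universal machine. Let $q_n$ be the last rational listed so far, or $2$ if there is none.
2. It computes $\lambda(n+1)=\lambda(n)+\lceil q_n\lambda(n)/n\rceil$.
3. It runs four nested idle loops of lengths $n,n,n,\lambda(n)$.

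We have $cn^2\le\lambda(n)\le Cn^3$. The numerator and denominator of $q_n$ are $O(n)$, so the first two tasks take $O(n^4)$ steps in unary arithmetic. Round $n$ therefore lasts $(c+o(1))n^3\lambda(n)$ steps.

Let $t(n)$ be the step at which round $n$ starts. Let $R(k)$ be the round number at step $k$, which the machine keeps in an output counter. Put
$$H(\varepsilon)=\int_0^1R\big(\lfloor u/(2\varepsilon)\rfloor\big)^{42}\,du,\qquad\sigma(\rho)=\frac{42}{\rho+4}.$$
The power $42$ is chosen so that $\sigma$ maps $[2,3]$ onto $[6,7]$.

**Lemma 3.1.** *The function $H$ is continuous and nonincreasing, and $H(\varepsilon)\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$,*
$$1\le H(\varepsilon)\le\varepsilon^{-42},\qquad H(\varepsilon/2)\le4^{42}H(\varepsilon).$$
*Suppose that $n_i\to\infty$ and that $q_n\to\rho$ uniformly on $[n_i/K,Kn_i]$ for every $K$. Then, with $\varepsilon_i=1/t(n_i)$,*
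$$H(u\varepsilon_i)/H(\varepsilon_i)\to u^{-\sigma(\rho)}\quad\text{for all }u>0.\tag{11}$$
*If $q_n\to\rho$, then (11) holds along every sequence $\varepsilon_i\to0$. If $q_n=\rho$ for large $n$, then $H(\varepsilon)\sim c\,\varepsilon^{-\sigma(\rho)}$.*

*Proof.* The sequence $R$ is nondecreasing and unbounded, with $1\le R(k)\le k+1$. For large $n$ we have $t(2n)\ge2t(n)$, so $R(2k+1)\le3R(k)$ for large $k$. This gives the first assertions.

Since $\lambda(n+1)/\lambda(n)=1+q_n/n+O(n^{-2})$, the hypothesis gives $\lambda(\lfloor un_i\rfloor)/\lambda(n_i)\to u^\rho$. Summation and dominated convergence give $t(\lfloor un_i\rfloor)/t(n_i)\to u^{\rho+4}$. Inverting, we find $R(\lfloor ut(n_i)\rfloor)/n_i\to u^{1/(\rho+4)}$. Dominated convergence now yields (11).

If $q_n\to\rho$, any sequence $n_i\to\infty$ may be used, and $t(n+1)/t(n)\to1$. If $q_n=\rho$ eventually, then $\lambda(n)\sim cn^\rho$, and the same steps give the last assertion. ∎

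#### 3.1.2. A Robust Simulation

**Lemma 3.2.** *There is a vector field $V(z,\varepsilon)$, polynomial in $z,\varepsilon,\varepsilon^{-1}$ with integer coefficients and independent of $e$, and an integer vector $z_0$ computable from $e$, such that the following hold for small $\varepsilon$.*

1. *$\langle z,V(z,\varepsilon)\rangle\le-|z|^2$ whenever $|z|\ge\varepsilon^{-13}$.*
2. *Suppose that $|z(0)-z_0|\le\varepsilon^{11}$ and $|dz/d\theta-V(z,\varepsilon)|\le\varepsilon^{11}$ on $[0,\theta_1]$, where $\theta_1\le\pi$. Then one fixed coordinate satisfies $z_{\rm out}(\theta)=R(\lfloor\theta/(2\pi\varepsilon)\rfloor)+O(1)$ on that interval.*

*Proof.* We use the time $t=\theta/\varepsilon$, and first build a rational field. Extend $\Delta$ to a multilinear polynomial. Define $\tau_\varepsilon$ by replacing each test $\mathbf 1\{v_j=a\}$ with $\varepsilon^4/(\varepsilon^4+(v_j-a)^4)$. If $v$ is within $\varepsilon^2$ of an integer vector $c$, then $\tau_\varepsilon(v)=\tau(c)+O(\varepsilon^4)$.

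With $\zeta\in\mathbb C$, consider
$$\dot\zeta=\mathrm i\zeta,\qquad\dot u=\gamma_+\big(v+\Delta(\tau_\varepsilon(v))-u\big),\qquad\dot v=\gamma_-(u-v),\qquad\gamma_\pm=\frac{\varepsilon^4}{\varepsilon^{10}+|\zeta\mp\mathrm i|^2},\tag{12}$$
started from $\zeta=1$ and $u=v=c_0$. We allow an initial error and additive errors in the equations, of total size at most $\varepsilon^{10}$ after integration over $[0,\pi/\varepsilon]$.

Then $|\zeta-e^{\mathrm it}|\le\varepsilon^{10}$. On $[2\pi k,2\pi k+\pi]$ we have $\gamma_-=O(\varepsilon^4)$ and $\int\gamma_+\,dt\ge c/\varepsilon$. On the next half period the two roles are exchanged.

Suppose that at time $2\pi k$ both $u$ and $v$ are within $\delta_k\le\varepsilon^2/2$ of $c_k$. By variation of constants, and up to the additive error, each of $u,v$ is a weighted average of its starting value and its past targets. In particular, $|u-v|=O(1)$ during the period. In the first half, $v$ moves by $O(\varepsilon^4)$, and $u$ comes within $\delta_k+O(\varepsilon^4)$ of $c_{k+1}$. In the second half, $u$ moves by $O(\varepsilon^4)$, and $v$ comes within $O(\varepsilon^4)$ of $u$.

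Thus $\delta_{k+1}\le\delta_k+C\varepsilon^4$, and $\delta_k=O(\varepsilon^3)$ for all $k\le1/\varepsilon$. This closes the induction and gives $v=c_k+O(1)$ throughout period $k$.

We next remove the denominators. Each denominator $Q_j$ in (12) is at least $\varepsilon^{10}$. Replace $1/Q_j$ by a new variable $\chi_j$, with
$$\dot\chi_j=\varepsilon^{-K}(1-Q_j\chi_j),\qquad\chi_j(0)=0.$$
Allow errors of twice the size stated in part 2. As long as $|\zeta|,|u|,|v|\le\varepsilon^{-2}$, we have $|\chi_j|\le2\varepsilon^{-10}$. Hence $\frac d{dt}Q_j^{-1}=O(\varepsilon^{-C})$, with $C$ independent of $K$, and
$$|\chi_j-Q_j^{-1}|\le2\varepsilon^{-10}\exp(-\varepsilon^{10-K}t)+O(\varepsilon^{K-C}).$$
For a large fixed $K$, the total error in (12) is at most $\varepsilon^{10}$. So the preceding analysis applies. It gives $|u|,|v|=O(1/\varepsilon)$, and the assumed bounds persist. The full state $z=(\zeta,u,v,\chi)$ satisfies $|z|\le\varepsilon^{-11}$.

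Finally, return to the time $\theta$ and add the term $-(\varepsilon^{12}|z|)^{2j}z$, with $j$ large. For $|z|\le2\varepsilon^{-11}$ this term is smaller than $\varepsilon^{11}$, so part 2 holds. For $|z|\ge\varepsilon^{-13}$ we have $\varepsilon^{12}|z|\ge|z|^{1/13}$ and $\varepsilon^{-1}\le|z|$. There the new term dominates all the others, which gives part 1. ∎

#### 3.1.3. The Operator

Put $h(z)=1+z_{\rm out}^{42}$. Fix an integer $B$ such that $|V|+h\le\varepsilon^{-B}$ for $|z|\le3\varepsilon^{-13}$ and small $\varepsilon$. Set $r=4B+48$ and $p=5r$.

Write $X=(x,y)$, with $x\in\mathbb C=\mathbb R^2$ and $y$ of the same dimension as $z$. This fixes $d$. Define
$$\varepsilon=|X|^2,\qquad\eta=\varepsilon^r,\qquad z=y/\varepsilon^p,\qquad s=(\operatorname{Im}x)^2/\varepsilon+\eta^4,$$
$$U=sV(z,\varepsilon)+\eta(z_0-z),\qquad G(X)=\big(\mathrm isx-\varepsilon^{2p-1}\langle z,U\rangle x,\ \ \varepsilon^{p-1}|x|^2U\big).$$
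A direct computation gives $\langle X,G(X)\rangle=0$. Fix $A$ so that $\varepsilon^AG$ is a polynomial vanishing at $0$. For a large integer $b$, put
$$F_0(X)=\varepsilon^AG(X)-\varepsilon^{b-1}\eta^{-2}s\,h(z)X,\qquad F(X)=\frac{F_0(X)-\varepsilon^LX}{1+\varepsilon^L},\tag{13}$$
where $L\ge2b$ and $2L+1\ge\deg F_0$. The map $F_0$ is an integer polynomial, and $F$ is globally Lipschitz. Moreover,
$$D(X)=\frac{\varepsilon^b\eta^{-2}s\,h(z)+\varepsilon^{L+1}}{1+\varepsilon^L}\ge\tfrac12\min(\varepsilon,1)^{b+2r},\tag{14}$$
and $D(X)\le\varepsilon^{b-C}$ for small $\varepsilon$. Thus $F$ is admissible. It depends on the program only through $z_0$.

From now on, a constant $C$ in an exponent of $\varepsilon$ is independent of both $b$ and $e$. Only finitely many such constants occur. We take $b\ge b_0$, with $b_0$ so large that $\varepsilon^{-C}\le\alpha^{-1/1000}$ whenever $\varepsilon^b\ge\alpha^2$.

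### 3.2. Proof of Theorem 3.1

We first show that, from any point of the relevant spheres, the time average of $D$ is close to
$$\bar D(\varepsilon)=\varepsilon^bH(\varepsilon).$$
We then compute the stationary limit, and finally choose the programs.

#### 3.2.1. Averaging on a Sphere

Put $I_\alpha=\{\varepsilon:\alpha^2\le\varepsilon^b\le\alpha^{19/20}\}$ and $T=\lceil\alpha^{-7/4}\rceil$. Let $e_1$ be the unit vector with $x=1$ and $y=0$.

**Lemma 3.3.** *Start (1) at any point with $\varepsilon=|X_0|^2$ and $\varepsilon^b\le\alpha^{19/20}$. Outside an event of probability at most $\alpha^{1/9}$,*
$$\max_{k\le T}\big||X_k|^2-\varepsilon\big|\le\alpha^{1/16}.$$
*If $\varepsilon\in I_\alpha$, then outside the same event, and uniformly in $X_0$,*
$$\frac1T\sum_{k<T}D(X_k)=(1+o(1))\bar D(\varepsilon),\qquad\frac1T\sum_{k<T}\delta_{X_k/|X_k|}\Rightarrow\tfrac12(\delta_{e_1}+\delta_{-e_1}).$$

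*Proof.* Write $w_k=w(X_k,\omega_k)$.

*Step 1: the radius is almost constant.* The increment of $|X_k|^2$ is
$$-2\alpha D(X_k)+2\alpha\langle X_k,w_k\rangle+\alpha^2|F(X_k)+w_k|^2.$$
Stop when $|X_k|^2$ has moved by more than $\alpha^{1/16}$. Before then, $D(X_k)\le\alpha^{0.94}$. Over $T$ steps the first terms sum to $O(\alpha^{0.19})$. The second terms form a martingale of variance $O(\alpha^{1/4})$, and the third have total expectation $O(\alpha^{1/4})$.

By the inequalities of Doob and Markov, the first assertion fails with probability $O(\alpha^{1/8})$. The same holds for the bound
$$\max_{k\le T}\Big|\alpha\sum_{j<k}w_j\Big|\le\alpha^{1/16}.\tag{15}$$
Assume from now on that $\varepsilon\in I_\alpha$.

*Step 2: the chain enters the region $|z|\le|X|^{-26}$.* Outside this region, Lemma 3.2(1) gives $\langle z,U\rangle\le-\eta$. So the $x$-component of $F$ is $\mu x$, where $\operatorname{Re}\mu\ge\varepsilon^C$ and $|\alpha\mu|\le1$.

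For $a,v\in\mathbb R^2$, let $v^\parallel$ and $v^\perp$ be the components of $v$ along and across $a$. Then
$$|a+v|\ge|a|+v^\parallel+\frac{|v^\perp|^2}{2(|a|+|v|)}.$$
Near the root the noise is uniformly square integrable and has uniformly positive covariance. Taking $a=(1+\alpha\mu)x_k$ therefore gives
$$\mathbb E\big[|x_{k+1}|-|x_k|\ \big|\ X_k\big]\ge\alpha\varepsilon^C|x_k|+\frac{c\alpha^2}{\alpha+|x_k|}\ge\alpha^{3/2}\varepsilon^C.$$
For the last inequality, consider separately $|x_k|\ge\sqrt\alpha$ and $|x_k|<\sqrt\alpha$.

By optional stopping, the expected time until entrance, or until the stopping time of Step 1, is at most $\alpha^{-3/2}\varepsilon^{-C}$. So entrance occurs within $\alpha^{-13/8}$ steps, except with probability $\alpha^{1/8}\varepsilon^{-C}$. The exceptional events so far have total probability at most $\alpha^{1/9}$. The rest of the argument is deterministic.

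*Step 3: the machine resets and runs.* Interpolate $X_k-\alpha\sum_{j<k}w_j$ linearly at the times $\alpha k$. By (15), this path stays within $O(\alpha^{1/16})$ of the chain and solves $\dot X=F(X)+O(\alpha^{1/16})$.

Freeze $\varepsilon$ and $\eta$ at their initial values. Put $\theta=\arg x$ and $z=y/\varepsilon^p$, and measure time in units of $\varepsilon^{-A}$. While $|z|\le3\varepsilon^{-13}$, we have $|x|^2/|X|^2=1+O(\varepsilon^{2p-27})$. With $s_0=\sin^2\theta+\eta^4$, (13) becomes
$$\theta'=s_0+O(\eta^9),\qquad z'=s_0V(z,\varepsilon)+\eta(z_0-z)+O(\eta^9).$$
The errors from the noise, the discretization and the inward drift are $O(\alpha^{1/16}\varepsilon^{-C})$, and are included here. Dividing the two equations gives
$$\frac{dz}{d\theta}=V(z,\varepsilon)+\gamma(\theta)(z_0-z)+O(\eta),\qquad\gamma(\theta)=\frac{\eta}{\sin^2\theta+\eta^4}.\tag{16}$$
By Lemma 3.2(1), the ball $|z|\le2\varepsilon^{-13}$ is invariant. So (16) holds from the entrance time onward.

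On the interval $|\theta|\le\eta^{1/4}$ modulo $\pi$, the integral of $\gamma$ is at least $1/\eta$. At the end of this interval, therefore,
$$|z-z_0|=O(\eta^{1/4}\varepsilon^{-B})=O(\varepsilon^{12}).$$
On $[\eta^{1/4},\pi-\eta^{1/4}]$ we have $\gamma=O(\sqrt\eta)$, so Lemma 3.2(2) applies. The remaining angles contribute $o(1)$ to $\int h\,d\theta$. Since $H(\varepsilon)\to\infty$, each half turn after the first complete reset satisfies
$$\frac1\pi\int_0^\pi h(z)\,d\theta=(1+o(1))H(\varepsilon).\tag{17}$$

*Step 4: time averages.* In the rescaled time, a half turn lasts
$$(1+o(1))\int_0^\pi\frac{d\theta}{s_0}=(1+o(1))\pi\eta^{-2}.$$
All but a vanishing fraction of this time is spent at angles tending to $\pi\mathbb Z$. Over a full turn, the angles $0$ and $\pi$ receive asymptotically equal time. By (14) and (17), the time average of $D$ over a half turn is $(1+o(1))\varepsilon^bH(\varepsilon)$.

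A turn takes at most $\alpha^{-1}\varepsilon^{-C}$ steps. So the entrance period and the first and last turns occupy a fraction $O(\alpha^{1/8})$ of the $T$ steps. Their contribution is negligible, because $D\le\varepsilon^{-C}\bar D(\varepsilon)$. Returning from the interpolated path to the chain costs a relative error $O(\alpha^{1/16}\varepsilon^{-C})$. ∎

#### 3.2.2. The Stationary Limit

**Proposition 3.1.** *Suppose that $\varepsilon_i\to0$ satisfies (11). Put $\alpha_i=\bar D(\varepsilon_i)$ and $\kappa=b-\sigma(\rho)$. Then $X^{(\alpha_i)}/\sqrt{\varepsilon_i}\Rightarrow Ze_1$, where $Z$ has density proportional to*
$$|y|^{\operatorname{tr}\Sigma/\Sigma_{11}-1}\exp\Big(-\frac{|y|^{2\kappa}}{\kappa\Sigma_{11}}\Big),\qquad y\in\mathbb R.\tag{18}$$

*Proof.* Write $\alpha=\alpha_i$, $X=X^{(\alpha)}$ and $Q=|X|^2/\varepsilon_i$. By Lemma 3.1 and the size of $b$, we have $u\varepsilon_i\in I_\alpha$ eventually for each $u>0$. The same lemma gives
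$$\bar D(u\varepsilon)\ge cu\bar D(\varepsilon)\quad\text{for }u\ge1\text{ and small }u\varepsilon.\tag{19}$$
Together with (11) and the monotonicity of $H$, this shows that $\bar D(u\varepsilon_i)/\alpha\to u^\kappa$ uniformly for bounded $u$.

By (14) and Lemma 2.1(1),
$$\mathbb P\big(|X|^{2b}>\alpha^{19/20}\big)\le\alpha^{1/21}.\tag{20}$$
Stationarity and Lemma 3.3 give $\mathbb E[\bar D(|X|^2);|X|^2\in I_\alpha]\le C\,\mathbb ED(X)\le C\alpha$. By (19) and (20), $Q$ is tight. Let $\nu$ be a subsequential limit of its law. Lemma 3.3 also shows that, along this subsequence, $X/\sqrt{\varepsilon_i}$ converges in law to $\pm\sqrt u\,e_1$, with $u\sim\nu$ and an independent fair sign.

Let $\psi$ be smooth with compact support in $[0,\infty)$. We claim that
$$\mathbb E[\psi(Q)D(X)/\alpha]\to\int\psi(u)u^\kappa\,d\nu.\tag{21}$$
By stationarity, we may average the integrand over $T$ steps. The integrand is bounded by $\varepsilon_i^{-C}$. So the event in (20) and the exceptional event of Lemma 3.3 contribute $o(1)$. For starting points below $I_\alpha$, the first assertion of Lemma 3.3 gives $D(X_k)=o(\alpha)$. For starting points in $I_\alpha$, the lemma replaces the average by $\psi(Q)\bar D(Q\varepsilon_i)/\alpha+o(1)$. This proves (21).

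Now apply Lemma 2.1(2) to $\varphi_\alpha(X)=\int_0^{|X|^2/\varepsilon_i}\psi(u)\,du$, with $\ell_\alpha=\sqrt{\varepsilon_i}$. In the limit,
$$\int\big[(\operatorname{tr}\Sigma-2u^\kappa)\psi(u)+2\Sigma_{11}u\,\psi'(u)\big]\,d\nu=0.$$
On $(0,\infty)$ this is a first order differential equation for $\nu$. Its solutions are the multiples of
$$u^{\operatorname{tr}\Sigma/(2\Sigma_{11})-1}\exp\big(-u^\kappa/(\kappa\Sigma_{11})\big)\,du.$$
Taking $\psi(0)=1$ and integrating by parts gives $\nu(\{0\})\operatorname{tr}\Sigma=0$. So $\nu$ is uniquely determined, and the substitution $u=y^2$ yields (18). ∎

#### 3.2.3. Choosing the Programs

The function $\bar D$ is continuous and tends to $0$ at $0$. For each small $\alpha$, choose $g(\alpha)$ with $\bar D(g(\alpha)^2)=\alpha$. If $q_n\to\rho$, then Lemma 3.1 and Proposition 3.1 show that $g$ is a scaling function with exponent $1/(2b-2\sigma(\rho))$. Put $m=b_0-7$.

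*Proof of part 1.* Take $b=b_0$. Given a Turing machine, use the program that simulates it and lists the number $3$ if it halts. Then $q_n$ is eventually $3$ if the machine halts, and always $2$ otherwise. By Lemma 3.1, $\bar D(\varepsilon)\sim c\,\varepsilon^{m+1}$ in the first case and $\bar D(\varepsilon)\sim c\,\varepsilon^m$ in the second. Only $z_0$ varies in (13), so $F$ is computable from the machine and has bounded degree.

*Proof of part 2.* Given $a$, choose $b\ge b_0$ with $b-1/(2a)\in[6,7]$, and define $\rho$ by $\sigma(\rho)=b-1/(2a)$. Then $\rho\in[2,3]$ is limit-computable. Use a program that lists rationals in $[2,3]$ converging to $\rho$.

Conversely, let an admissible $F$ have exponent $a$ for noise uniform on $\{-1,1\}^d$. For small $\alpha$, some fixed closed ball is invariant and supports all stationary laws. Let $\phi_\alpha(x)$ be $\log|x|/\log\alpha$ truncated to $[0,1]$, with $\phi_\alpha(0)=1$. The stationary expectations of $\phi_\alpha$ form an interval $A_\alpha$, which shrinks to $\{a\}$ as $\alpha\to0$.

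Let $A_{\alpha,k}$ be the range on the ball of the function
$$x\mapsto\frac1k\sum_{j<k}\mathbb E_x\phi_\alpha(X_j).$$
This interval contains $A_\alpha$. It converges to $A_\alpha$ as $k\to\infty$, because weak limits of the averaged laws are stationary. For rational $\alpha$, its endpoints can be computed to any precision.

On input $i$, search for $n\ge i$ and $k$ such that $A_{1/n,k}$ has length less than $1/i$. The search terminates. Output a rational within $1/i$ of that interval. These outputs converge to $a$, so $a$ is limit-computable.

*Proof of part 3.* Use a program that lists $2,3,2,3,\dots$ and idles between outputs, so that the ratio of consecutive listing times tends to infinity. Take $n_i$ at the geometric means of consecutive listing times. Lemma 3.1 gives (11) with $\rho=2$ along one sequence and with $\rho=3$ along another.

Proposition 3.1 then gives subsequential limits (18) with $\kappa=b-7$ and $\kappa=b-6$. If a scaling function existed, both laws would be dilations of its limit law. This is impossible, since their tails have different exponents. ∎

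## 4. Conclusion

For analytic monotone operators, the stationary law of constant stepsize SA always has a scaling limit. The scales are read from the order of vanishing of $\langle x,F(x)\rangle$ along the linearized flow, and the limit is given by a finite system of stationary equations. Under a strict quadratic Lyapunov condition alone, a scaling limit may fail to exist, and no algorithm finds the scale when it does exist.

The operators of Section 3 are not gradients, and we did not try to minimize their dimension or degree. Our results leave open the smallest dimension in which the problem is undecidable, and the rate of convergence in Theorem 2.1.
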